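# Optimal Noise Floors for Safe Online Learning of Smooth, Locally Controllable Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that learns its dynamics without resets or constraint violations certifies policies up to a safety margin $\epsilon$. The existing guarantee needs a margin proportional to the noise bound $\tilde\eta$, with a factor that can grow exponentially in the horizon. We determine, up to constants, the smallest margin that any learner can guarantee for small noise.

We consider locally controllable dynamics with a Matérn kernel of non-integer smoothness $\nu>2$ or a squared exponential kernel, known at one point of a small safe set. The benchmark is the connected set of smooth safe policies with bounded closed-loop gain. The optimal margin is $\tilde\eta$ if disturbances may react to the agent, and $\tilde\eta^{3/2}$ if they also have conditional mean zero. For arbitrary disturbances that do not react, it is $\tilde\eta^{\nu}$ with the Matérn kernel. One exploration scheme attains all three with horizon-independent constants. In fixed dimension, its exploration time is polynomial in $1/\epsilon$ and nearly linear in the horizon. With the squared exponential kernel and non-reacting disturbances, every positive margin is attainable, even for disconnected policies.

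## 1 Introduction

A robot that learns while it operates must prepare for disturbances it has not yet met. A gust may push it to a state where it has no data. It cannot practise at that state, because a second gust would push it further. Some margin may therefore be needed however long it learns. We call the smallest such margin the *noise floor*. It measures how closely safe learning can approach a robust controller designed with the true model.

Prajapat, Köhler, Zeilinger and Krause (2025) showed how to explore a connected set of safe policies without resets. Their margin must exceed a multiple of the noise bound, and the multiple is exponential in the horizon when their Lipschitz constants exceed one. Learning then costs at least the same order of margin as the noise itself. They leave open whether this is necessary. Under local controllability we show that it is not, and we find the correct order.

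**Related work.** Pessimistic exploration was developed for Bayesian optimization (Sui et al., 2015) and then for unknown dynamics (Berkenkamp et al., 2017; Koller et al., 2018). Other recent exploration guarantees concern episodic problems with stochastic noise (As et al., 2025; Wendl et al., 2026; Vignola et al., 2026) or deterministic systems (Yang et al., 2026). Random inputs are known to identify *linear* systems under arbitrary disturbances (Campi and Weyer, 2010; Simchowitz et al., 2019; Hazan et al., 2020). We know of no earlier matching bounds on the noise floor of safe nonlinear learning. Appendix A credits the techniques we build on.

**Contributions.** Under the assumptions of Section 2, and for the connected policies of bounded gain defined in Section 3.1, we prove the following.

- For the martingale noise of Prajapat et al. (2025), the floor is $\Theta(\tilde\eta^{3/2})$, even with the squared exponential kernel. Without the zero-mean condition it is $\Theta(\tilde\eta)$.
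- For disturbances that do not react to the agent, the Matérn floor is $\Theta(\tilde\eta^\nu)$, and the squared exponential kernel has no floor. These disturbances may be biased, correlated and non-stationary. Independence from the agent is thus worth more than zero mean.
- The upper bounds hold with safety at all times, yield near-optimal policies, and have constants independent of the horizon.
- The lower bounds hold for unlimited learning time. Without controllability, no learner beats a linear floor. Neither does a deterministic learner facing arbitrary non-reacting disturbances.

*Notation.* Norms $|\cdot|$, balls $\mathcal B(z,r)$, diameters and Lipschitz constants use the maximum norm, and $|\cdot|_2$ is the Euclidean norm. The oscillation of a map on a set is the diameter of its image. Positive constants $c,C$, including those in $O(\cdot)$, depend only on the dimensions, the kernel, and the numbers $B,L,m,c_0$ below. We assume that maxima are attained and selections are measurable.

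## 2 Problem setup

The system is
$$x(k+1)=f^\star(z(k))+\eta(k),\qquad z(k)=(x(k),u(k))\in\mathbb R^{d},\qquad |\eta(k)|\le\tilde\eta ,$$
where $d=n_x+n_u$ and $0<\tilde\eta\le1$. The state is measured exactly and is never reset. Safety means
$$z(k)\in\mathcal Z=\mathcal X\times\mathcal U\subseteq Q=[-1,1]^d\quad\text{for all }k .$$

The learner may randomize. It knows $\tilde\eta$ and which of three classes contains the disturbance.

- **(R) Reactive.** The disturbance $\eta(k)$ may depend on the history up to and including $u(k)$, and on the learner's random draws so far.
- **(M) Martingale.** As in (R), and $\eta(k)$ has mean zero given this information.
- **(E) Exogenous.** The sequence $\eta(\cdot)$ is arbitrary but independent of the learner's random draws. Every fixed sequence qualifies.

Class (M) is the bounded, conditionally sub-Gaussian noise of Prajapat et al. (2025), with the learner's draws included in the conditioning. Both (M) and (E) contain i.i.d. zero-mean noise, and neither class contains the other.

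### 2.1 Dynamics model

Let $\mathcal H$ be the reproducing kernel Hilbert space on $\mathbb R^d$ of a kernel $K$ with $K(z,z)=1$. The kernel is either Matérn with non-integer $\nu>2$ or squared exponential. The Matérn space is the Sobolev space $H^{\nu+d/2}$, which embeds in the Hölder space $C^\nu$. The squared exponential space embeds in every Matérn space.

**Assumption 1 (Regularity).** The map $f^\star$ lies in a known set $\mathcal F$. Each component of $g-f_0$ has $\mathcal H$-norm at most $B$ for all $g\in\mathcal F$, where $f_0$ is known. Policies $\pi=(\pi_0,\dots,\pi_{H-1})$ belong to a known class $\Pi$. The maps $f_0$ and $\pi_h:\mathbb R^{n_x}\to\mathbb R^{n_u}$ are $C^2$, with first and second derivatives bounded by $L$.

**Assumption 2 (Safe set).** We know a set $\mathbb X\subseteq\mathcal X$ containing $x(0)$, a policy $\pi^\circ=(\pi_{\rm f},\dots,\pi_{\rm f})\in\Pi$, and $\rho_0\in(0,1]$ with the following property. If $x\in\mathbb X$ and $|u-\pi_{\rm f}(x)|\le\rho_0$, then $u\in\mathcal U$ and
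$$\mathcal B(g(x,u),\tilde\eta+\rho_0)\subseteq\mathbb X\quad\text{for all }g\in\mathcal F .$$
All models agree at one known point $z^\circ=(x^\circ,\pi_{\rm f}(x^\circ))$ with $x^\circ\in\mathbb X$.

A known equilibrium provides such a point. Under (E), it separates a constant shift of the model from a constant shift of the disturbance.

**Assumption 3 (Local controllability).** There are known $m\ge1$ and $c_0>0$ with the following property. Take any $m$-step trajectory of the true system that satisfies the constraints, and any $\rho\in(0,c_0]$. Keep its initial state and disturbances, and change each input by at most $\rho$. The resulting final states cover a ball of radius $c_0\rho$.

By the inverse function theorem, this holds if the $m$-step controllability matrices of the linearizations have their least singular value bounded below.

## 3 Safe guaranteed dynamics exploration

**Main idea.** The agent must know the dynamics to accuracy $\epsilon$ on a tube of width about $\tilde\eta$, but it can only afford probing inputs of size $\epsilon$.

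Exogenous disturbances cannot stop these probes from revealing the dynamics on a small ball. Taylor expansion from that ball then has error $\tilde\eta^\nu$ on the tube.

Martingale noise cannot remove the probes from the mean state, but it can place all visited states on a parabola of length $\tilde\eta$ and depth $\epsilon$. A smooth model error that vanishes on this parabola can have slope $\tilde\eta^2/\epsilon$, and hence size $\tilde\eta^3/\epsilon$ on the tube. Setting this equal to $\epsilon$ gives the exponent $3/2$.

### 3.1 Maximum safe dynamics learning in policy space

For $e\ge0$, an *$e$-run* of $(g,\pi)$ is a sequence $z_h=(x_h,u_h)$, $0\le h<H$, together with a final state $x_H$, such that
$$x_0\in\mathbb X,\qquad |u_h-\pi_h(x_h)|\le e,\qquad |x_{h+1}-g(z_h)|\le\tilde\eta+e .$$
Let $\mathcal T_h^e(g,\pi)$ be the set of possible $z_h$. We call $\pi$:

- *$e$-safe* for $g$ if every $e$-run stays in $\mathcal Z$ and has $x_H\in\mathbb X$;
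- *$(e,r)$-safe* if, in addition, every $\mathcal T_h^e(g,\pi)$ has diameter at most $r$;
- *safe* if it is $0$-safe.

Let $\Pi_c(\epsilon,r)$ consist of the policies joined to $\pi^\circ$ by a path in $\Pi$ of policies that are $(\epsilon,r)$-safe for $f^\star$. Paths are continuous in the uniform norm on $\mathcal X$.

> **Objective 1 (Maximum safe exploration).** In finite time, output a set of policies that are all safe for $f^\star$ and that includes $\Pi_c(\epsilon,r)$.

A learner *achieves* an objective if, for every $f^\star\in\mathcal F$ satisfying the assumptions and every disturbance in the class, it meets the objective and never violates the constraints, with probability at least $1-\delta$.

**Remark 1.** *Bounded gain* means $r=G(\tilde\eta+\epsilon)$ for a fixed $G$. A contracting terminal controller gives a safe set of diameter $O(\tilde\eta+\epsilon)$ with $\rho_0=\epsilon$. Incrementally stabilizing feedback then gives a $G$ that is independent of $H$, even for open-loop unstable systems. For fixed $H$ and such a safe set, one $G$ serves all policies.

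Objective 1 adapts the first objective of Prajapat et al. (2025). They tighten the constraints by $\epsilon$, whereas we enlarge the perturbations. We also require safety from every state in $\mathbb X$.

### 3.2 Exploration process

**Batches.** A *trial* with policy $\pi$ applies $\pi_{\rm f}$ at steps $h=-m,\dots,-1$ and $\pi$ at steps $h=0,\dots,H-1$. Each input is perturbed by $\rho$ times a fresh uniform draw from $[-1,1]^{n_u}$, where $\rho=\epsilon/2$. A *batch* consists of $N$ consecutive trials.

The residual of a model $g$ at step $h$ of trial $t$ is
$$\hat\eta_{t,h}(g)=x_{t,h+1}-g(z_{t,h}).$$
For each $h\ge0$, the *window* consists of steps $h-m,\dots,h$. Let $a_t\in[-1,1]^{n_a}$ collect its draws, where $n_a=(m+1)n_u$, and let
$$y_t(g)=\big(x_{t,h-m},\hat\eta_{t,h-m}(g),\dots,\hat\eta_{t,h}(g)\big).$$
For a function $\psi(y,a)$, write $\bar\psi(y)$ for its average over uniform $a$. Set
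$$d'=(m+2)n_x+n_a,\qquad s=\lfloor d'/2\rfloor+1,\qquad \alpha=\frac1{2^{m+1}s(n_a+2)} .$$

**Tests.** Given a threshold $\beta$, a model $g$ survives a batch if it passes the following test for every $0\le h<H$.

- Under (R), $|\hat\eta_{t,h}(g)|\le\tilde\eta$ for all $t$.
- Under (M), every component $i$ satisfies
$$\Big\|\frac1N\sum_t\hat\eta_{t,h,i}(g)\,K(z_{t,h},\cdot)\Big\|_{\mathcal H}\le\tilde\eta\beta. \tag{1}$$
- Under (E), the residuals look independent of the probes:
$$T_h(g):=\sup_{\|\psi\|_{H^s(\mathbb R^{d'})}\le1}\Big|\frac1N\sum_t\big[\psi(y_t(g),a_t)-\bar\psi(y_t(g))\big]\Big|\le\beta. \tag{2}$$

Under (E), the batch has $N$ further trials that use the safe set as a control group. In each, a fair sign $\sigma_t$ selects $\pi$ if $\sigma_t=1$ and $\pi^\circ$ otherwise. On these trials, $g$ must also satisfy
$$\Big|\frac1N\sum_t\sigma_t\hat\eta_{t,h}(g)\Big|\le\beta. \tag{3}$$

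**Exploration scheme.** Let $\mathcal F_n$ contain the models that survive the first $n$ batches. Define the pessimistic policy set and the width by
$$\Pi_n^{\rm p}=\{\pi\in\Pi:\pi\text{ is }(\epsilon/2,r)\text{-safe for all }g\in\mathcal F_n\},\qquad w_n(z)=\sup_{g,g'\in\mathcal F_n}|g(z)-g'(z)| .$$
Let $\bar z_h(g,\pi)$ be the unperturbed, noise-free trajectory from $x_0=x^\circ$. The sampling rule is
$$\text{find }\pi\in\Pi_n^{\rm p},\ g\in\mathcal F_n,\ h<H,\ z\in\mathcal B(\bar z_h(g,\pi),2r)\ \text{ with }\ w_n(z)>\epsilon/2. \tag{4}$$

**Algorithm 1.**

1. Run a batch with $\pi^\circ$ and set $n=1$.
2. While (4) is feasible, run a batch with its solution $\pi$ and increase $n$ by one.
3. Output $\Pi_n^{\rm p}$. From then on, execute any sequence of policies from this set.

### 3.3 Theoretical guarantees

The parameters are as follows, with $c$ sufficiently small.

| Class | Condition | Threshold $\beta$ | Floor exponent $\kappa$ |
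|---|---|---|---|
| (R) | $r(\tilde\eta+r^2)\le c\epsilon^2$ | $r^3$ | $1$ |
| (M) | $r^3\le c\epsilon^2$ | $r^3$ | $3/2$ |
| (E), Matérn kernel | $r^\nu\le c\epsilon$ | $(\epsilon/2)^{\nu/\alpha}$ | $\nu$ |

Put $n^\star=\lceil2/r\rceil^d$ and $N=\lceil C\beta^{-2}\log(2Hn^\star/\delta)\rceil$, with $C$ sufficiently large.

**Theorem 1 (Safe exploration down to the floor).** Let Assumptions 1–3 hold and $0<\epsilon\le\rho_0$. Suppose that $\pi^\circ$ is $(\epsilon,r)$-safe for $f^\star$ and that the condition in the table holds. With probability at least $1-\delta$, Algorithm 1

- satisfies the constraints at all times;
- stops within $2n^\star N(m+H)$ steps;
- meets Objective 1.

For $r=G(\tilde\eta+\epsilon)$, the condition holds whenever $C_G\tilde\eta^\kappa\le\epsilon\le c_G$. The constants $C_G,c_G$ depend additionally on $G$, but not on $H$.

**Proof sketch.** A batch makes every surviving model accurate within distance $4r$ of the true nominal trajectory. Each later batch moves at least $r$ away from all earlier ones, which bounds their number. At termination, pessimistic safety propagates along paths of policies. The main difficulty is under (E), where states and disturbances are confounded. We show that a model error cannot depend on the probes while leaving the residuals independent of them. Appendix B has the proof.

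For the squared exponential kernel, exogenous disturbances impose no floor. Neither small noise nor thin tubes are needed.

**Theorem 2 (No floor).** Let Assumptions 1–3 hold with the squared exponential kernel and disturbances in (E). Run one batch with $\pi^\circ$, horizon one and $\rho=\rho_0$, using only test (2). For each $\epsilon\in(0,1)$ there are $\beta=\epsilon^{1+o(1)}$ and $N=\epsilon^{-2-o(1)}\log(2/\delta)$ for which the following holds.

The state never leaves $\mathbb X$. With probability at least $1-\delta$, $f^\star$ survives, and every surviving $g$ satisfies $|g-f^\star|\le\epsilon/2$ on $Q$. Every policy that is $\epsilon$-safe for $f^\star$, of any horizon and connected or not, is then $\epsilon/2$-safe for all surviving models.

Here $o(1)$ refers to $\epsilon\to0$ and depends also on $\rho_0$.

## 4 Reward maximization

Let $\ell$ be a known bounded reward. Write $J^e(g,\pi)$ for the infimum of $\sum_{h<H}\ell(z_h)$ over the $e$-runs of $(g,\pi)$.

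> **Objective 2 (Safe reward maximization).** In finite time, output a policy $\hat\pi$ that is safe for $f^\star$ and satisfies
> $$J^0(f^\star,\hat\pi)\ge\sup_{\pi\in\Pi_c(\epsilon,r)}J^\epsilon(f^\star,\pi).$$

Suppose that $\ell$ is $L_\ell$-Lipschitz and that every $\epsilon$-run of $(f^\star,\pi)$ stays within $G\epsilon$ of a $0$-run. Then $\hat\pi$ loses at most $L_\ell G\epsilon$ per step relative to $\pi$.

**Theorem 3.** In the setting of Theorem 1, let $\hat\pi$ maximize $\inf_{g\in\mathcal F_n}J^0(g,\pi)$ over the final set $\Pi_n^{\rm p}$. On the event of that theorem, $\hat\pi$ meets Objective 2.

In the setting of Theorem 2, maximize instead over the policies that are safe for all surviving models. On the event of that theorem, Objective 2 holds with the supremum taken over all $\epsilon$-safe policies.

**Proof sketch.** Runs of a benchmark policy under a surviving model are perturbed runs of the true system. See Appendix C.

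## 5 Lower bounds on the noise floor

**Theorem 4 (The floors are optimal).** Fix the kernel and $B>0$. There is $c>0$ such that the following holds for each row of the table, every $\tilde\eta\in(0,1/2]$ and every $0<\epsilon\le c\tilde\eta^\kappa$.

There is an instance with two models, both satisfying Assumptions 1–3, with
$$n_x=2,\quad n_u=3,\quad H=m=L=1,\quad c_0=\tfrac12,\quad \rho_0=\epsilon,\quad r=6(\tilde\eta+\epsilon).$$
Its policy $\pi^\circ$ is $(\epsilon,r)$-safe. No learner achieves Objective 1 or Objective 2 on it with $\delta<1/4$, however long it runs. Under (E), the disturbance can be taken i.i.d. and symmetric.

For either kernel, the same conclusion holds with $\kappa=1$ in two further cases:

1. under (E), for deterministic learners;
2. in every class, if Assumption 3 is dropped.

**Proof sketch.** The agent moves in a corridor barely wider than the noise. The two models differ at a state that a safe policy must be able to handle. The disturbance hides this difference unless the agent takes an action that crashes with probability at least one half. See Appendix D.

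## 6 Conclusion

For smooth, locally controllable systems and policies of bounded gain, the worst-case noise floor is governed by how the disturbance responds to the agent. Under both (M) and (E), it is of smaller order than the noise.

The results have two main limitations.

(a) They assume more than Prajapat et al. (2025) in some respects: smooth policies, controllability along trajectories and, in Theorem 1, thin tubes.

(b) They establish what is attainable, and we claim no computational efficiency or optimal exploration time. Under (E), the Matérn time exponent grows exponentially with $m$, and Theorem 2 relies on analytic continuation with large constants.

## Appendix A Extended related works

Rule (4) and the continuation argument in policy space follow Prajapat et al. (2025). The test for (R) is set-membership identification (Milanese and Novara, 2004). Musavi et al. (2024) use analyticity to identify dynamics from local excitation under i.i.d. noise. Kim and Lavaei (2026) treat zero-mean noise and sparse attacks. Class (E) allows a persistent bias at every step.

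Testing residuals for independence from an instrument is an established idea (Dunker et al., 2014). Test (2) is a variant of the kernel criterion of Saengkyongam et al. (2022), who prove consistency for i.i.d. data under an assumed identifiability condition. Lemma 4 instead derives a quantitative identification bound from one trajectory with arbitrary disturbances. Its induction is inspired by triangular simultaneous equations (Newey et al., 1999) and by the uniqueness of the Knothe–Rosenblatt rearrangement.

## Appendix B Proofs for safe dynamics exploration

Under the hypotheses of Theorem 1, the set $\mathcal T_0^\epsilon(f^\star,\pi^\circ)$ does not depend on the model and has diameter at most $r$. It contains all points of all $\epsilon$-runs of $\pi^\circ$ under every model. Hence $\pi^\circ\in\Pi_n^{\rm p}$ for all $n$, and $2\epsilon,2\tilde\eta\le r$. Each condition in the table then implies $r\le1$.

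Within a batch, write $\bar z=\bar z_h(f^\star,\pi)$ and $S_t=(z_{t,h}-\bar z)a_t^\top$. Let $\mathcal G_t$ be the history just before the first draw of the window in trial $t$.

**Lemma 1 (Calibration).** With probability at least $1-\delta$, the following hold for every $h$ in each of the first $n^\star$ batches. The model $f^\star$ passes the tests. Under (E), $|\frac1N\sum_t\sigma_t|\le\beta$. Under (R) and (M),
$$\Big|\frac1N\sum_ta_t\Big|\le\beta,\qquad \Big|\frac1N\sum_t\big(S_t-\mathbb E[S_t\mid\mathcal G_t]\big)\Big|\le r\beta .$$

*Proof.* Consider the average of $N$ martingale differences in a Hilbert space, each of norm at most $A$. Its norm exceeds $\beta$ with probability at most $2e^{-N\beta^2/(2A^2)}$ (Pinelis, 1994, Theorem 3.5).

Condition on the past of a batch, and suppose that $f^\star$ has survived so far. The chosen policy is then $(\epsilon/2,r)$-safe for $f^\star$, so $|S_t|\le r$. The inequality applies to the averages in the statement and, after division by $\tilde\eta$, to (1). The test for (R) always holds for $f^\star$.

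Under (E), also condition on the whole disturbance sequence. Then $y_t(f^\star)$ is determined before $a_t$ is drawn. The functionals $\psi\mapsto\psi(y_t(f^\star),a_t)-\bar\psi(y_t(f^\star))$ are thus martingale differences in the dual of $H^s$. They are bounded because $s>d'/2$. The terms of (3) are also martingale differences, since the clock time of a step does not depend on the signs.

A union bound over at most $CHn^\star$ events completes the proof. ∎

Fix a window and renumber its steps as $0,\dots,m$. For $y=(x,\eta_0,\dots,\eta_m)$, let $z_j(y,a)$ be the true closed-loop trajectory from $x$, with these disturbances and with input perturbations $\rho a$. This map is defined on all of $\mathbb R^{d'}$ and is $C$-Lipschitz. It depends on $y$ only through $(x,\eta_0,\dots,\eta_{j-1})$.

**Lemma 2 (Probes cover a ball).** Suppose that $\rho\le1$, that all $|\eta_j|\le\tilde\eta$, and that all $z_j(y,0)\in\mathcal Z$. Then $\{z_m(y,a):|a|\le1\}$ contains a ball of radius $c\rho$.

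*Proof.* Change the inputs of the trajectory with $a=0$ by at most $c'\rho$. The states change by at most $Cc'\rho$. For small $c'\le c_0$, the new inputs therefore satisfy $|u_j-\pi_j(x_j)|\le\rho$, so they arise from some $|a|\le1$. By Assumption 3, the first $m$ inputs move $x_m$ over a ball of radius $c_0c'\rho$. The last input ranges independently over a ball of radius $c'\rho$. ∎

**Lemma 3 (Transfer of runs).** Suppose that $|g-f^\star|\le\epsilon/2$ on every $\mathcal T_h^{e+\epsilon/2}(f^\star,\pi)$. Then every $e$-run of $(g,\pi)$ is an $(e+\epsilon/2)$-run of $(f^\star,\pi)$.

*Proof.* We use induction on $h$. If the claim holds up to $z_h$, then $z_h\in\mathcal T_h^{e+\epsilon/2}(f^\star,\pi)$. Hence $|x_{h+1}-f^\star(z_h)|\le\tilde\eta+e+\epsilon/2$. ∎

The next lemma is deterministic and is the main step for class (E).

**Lemma 4 (Independent residuals force a locally constant error).** Consider a batch with $\rho\le\rho_0$ whose policy is $\rho$-safe for $f^\star$. Let $g\in\mathcal F$ and $\Delta=f^\star-g$, and let $\Lambda$ be the Lipschitz constant of $\Delta$ on $Q$. If $T_h(f^\star),T_h(g)\le\beta\le1$, then $\mathcal T_h^\rho(f^\star,\pi)$ contains a ball of radius $c\rho$ on which $\Delta$ has oscillation at most $C\Lambda^{1-\alpha}\beta^\alpha$.

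*Proof.* Put $y_t=y_t(f^\star)$. For each $t$, the set $\{z_m(y_t,a):|a|\le1\}$ lies in $\mathcal T_h^\rho(f^\star,\pi)\subseteq Q$. By Lemma 2, it contains a ball of radius $c\rho$. It suffices to bound the oscillation on one of these sets. If $\Lambda\le\beta$, the trivial bound $2\Lambda$ is enough. We therefore assume $\beta<\Lambda$, and note that $\Lambda\le C$.

Write $\mathbb E_NF=\frac1N\sum_tF(y_t,a_t)$. All points $(y_t,a)$ and $(y_t(g),a)$ with $|a|\le1$ lie in a fixed cube $\Omega$. Test functions will be multiplied by a fixed smooth cutoff equal to one on $\Omega$.

*Step 1: Lipschitz tests.* Let $F$ be bounded by $A$ and $A$-Lipschitz on $\Omega$. Extend it by projecting onto $\Omega$, and mollify at scale $\beta^{1/s}$. The error on $\Omega$ is at most $CA\beta^{1/s}$. After the cutoff, the $H^s$ norm is at most $CA\beta^{(1-s)/s}$. Since $T_h(f^\star)\le\beta$,
$$|\mathbb E_N(F-\bar F)|\le CA\beta^{1/s}. \tag{5}$$

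*Step 2: A triangular change of variables.* For $0\le j\le m$, define
$$D_j(y,a)=\Lambda^{-1}\Delta\big(\operatorname{proj}_Qz_j(y,a)\big),\qquad V_j=D_j-\bar D_j,\qquad v_j=\mathbb E_N\overline{|V_j|_2^2}.$$
Each $D_j$ is $C$-Lipschitz, and $|D_j|\le2$ because $\Delta(z^\circ)=0$. Stack these maps as $D=(0,D_0,\dots,D_m)$. Put $V=D-\bar D$ and $\Theta y=y+\Lambda\bar D(y)$. Then
$$y_t(g)=y_t+\Lambda D(y_t,a_t)=\Theta y_t+\Lambda V(y_t,a_t).$$

The map $\Theta$ shifts $\eta_j$ by a Lipschitz function of $(x,\eta_0,\dots,\eta_{j-1})$. Solving for the coordinates in order shows that $\Theta$ has a $C$-Lipschitz inverse of the same triangular form.

*Step 3: The test function.* Fix $j$ and set $\theta=(\beta/\Lambda)^{1/(2s)}$. Then $\theta\le1$ and $\beta^{1/s}\le C\theta^2$.

Mollify $(y,a)\mapsto V_j(\Theta^{-1}y,a)$ at scale $\theta$, and subtract the average over $a$. The result $\phi$ is bounded and depends on $y$ only through $(x,\eta_0,\dots,\eta_{j-1})$. Its derivatives of order $i$ are $O(\theta^{1-i})$ for $1\le i\le s$. Moreover,
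$$\bar\phi=0,\qquad \phi(\Theta y,a)=V_j(y,a)+O(\theta).$$

Take $\psi(y,a)=\langle\eta_j,\phi(y,a)\rangle$. Then $\bar\psi=0$, and the $H^s$ norm after the cutoff is $O(\theta^{1-s})$. Since both models pass test (2),
$$\Lambda^{-1}\big|\mathbb E_N[\psi(y+\Lambda D,a)-\psi(y,a)]\big|\le C(\beta/\Lambda)\theta^{1-s}\le C\theta. \tag{6}$$

*Step 4: A recursion.* We have $\Lambda^{-1}[\psi(y+\Lambda D,a)-\psi(y,a)]=F_1+F_2+F_3$, where
$$\begin{aligned}
F_1&=\langle D_j,\phi(\Theta y,a)\rangle,\\
F_2&=\Lambda^{-1}\langle\eta_j,\phi(\Theta y,a)-\phi(y,a)\rangle,\\
F_3&=\Lambda^{-1}\langle\eta_j+\Lambda D_j,\ \phi(\Theta y+\Lambda V,a)-\phi(\Theta y,a)\rangle .
\end{aligned}$$

The first term equals $\langle D_j,V_j\rangle+O(\theta)$. The average of $\langle D_j,V_j\rangle$ over $a$ is $\overline{|V_j|_2^2}$. By (5), $\mathbb E_NF_1=v_j+O(\theta)$.

The second term satisfies $\bar F_2=0$ and
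$$F_2=\int_0^1\big\langle\eta_j,\ \partial_y\phi\big(y+\tau\Lambda\bar D(y),a\big)\bar D(y)\big\rangle\,d\tau .$$
It is thus bounded and $C/\theta$-Lipschitz on $\Omega$. By (5), $\mathbb E_NF_2=O(\theta)$.

For the third term, $\phi$ ignores $\eta_j,\dots,\eta_m$, so $|F_3|\le C\sum_{i<j}|V_i|$. By (5) and the Cauchy–Schwarz inequality, $\mathbb E_N|V_i|\le\sqrt{v_i}+C\theta$.

Combining these estimates with (6) gives
$$v_j\le C\Big(\theta+\sum_{i<j}\sqrt{v_i}\Big).$$
By induction, $v_m\le C\theta^{2^{-m}}$.

*Step 5: Conclusion.* Some trial $t$ has $\overline{|V_m|_2^2}(y_t)\le v_m$. A bounded, $C$-Lipschitz function on $[-1,1]^{n_a}$ with supremum norm $A$ has mean square at least $cA^{n_a+2}$. Therefore
$$\sup_{|a|\le1}|V_m(y_t,a)|\le Cv_m^{1/(n_a+2)}\le C(\beta/\Lambda)^\alpha .$$
Multiplying by $2\Lambda$ bounds the oscillation. ∎

We use two classical facts about polynomials of degree $n$. By Chebyshev's inequality, a polynomial bounded by $1$ on $\mathcal B(z',\varsigma)$ is bounded by $(2R/\varsigma)^n$ on $\mathcal B(z',R)$ for $R\ge\varsigma$. By Markov's inequality, a polynomial bounded by $1$ on $Q$ is $dn^2$-Lipschitz there.

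**Proposition 1 (One batch).** On the event of Lemma 1, consider any of the first $n^\star$ batches, with policy $\pi$. Every model $g$ that survives this batch and all earlier ones satisfies
$$|g-f^\star|\le\epsilon/4\quad\text{on }\mathcal B(\bar z_h(f^\star,\pi),4r),\qquad 0\le h<H .$$

*Proof.* Fix $h$, and write $\Delta=f^\star-g$ and $z_t=z_{t,h}$.

*Classes (R) and (M).* Put $\xi=\tilde\eta+r^2$ under (R) and $\xi=r^2$ under (M). In both cases $r\xi\le c\epsilon^2$ and $r\beta\le\xi$. Fix a component $\Delta_i$. We claim that
$$\frac1N\sum_t|\Delta_i(z_t)|\le C\xi. \tag{7}$$
Under (R), each term is at most $2\tilde\eta$. Under (M), subtract the vectors in (1) for $g$ and $f^\star$, and take the inner product with $\Delta_i$. This gives $\frac1N\sum_t\Delta_i(z_t)^2\le4B\tilde\eta\beta\le4Br^4$, which proves (7).

Next, linearize the window along a reference trial that starts at $x^\circ$ and has no noise or probes. At the start of the window, every actual state lies within $r$ of the reference state $x_{\rm ref}$. The closed loop has bounded second derivatives, so
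$$z_t=z_{\rm ref}+A(x_{t,h-m}-x_{\rm ref})+\sum_{j=0}^{m-1}A_j\eta_{t,h-m+j}+\rho Ma_t+O(r^2)$$
for fixed bounded matrices $A,A_j,M$. Lemma 2, applied to the reference trial with probe radius tending to zero, shows that $|v^\top M|\ge c|v|$ for every $v$.

Given $\mathcal G_t$, the vector $a_t$ has mean zero and covariance $I/3$. Under (M), it is uncorrelated with each disturbance in the window. For draws made before the disturbance, this is the martingale property, and later draws are independent of it. Under (R), these correlations are $O(\tilde\eta)$. Lemma 1 now gives
$$\frac1N\sum_t(z_t-\bar z)a_t^\top=\frac\rho3M+O(\xi). \tag{8}$$

On $\mathcal B(\bar z,4r)$, write $\Delta_i(z)=b+v^\top(z-\bar z)+O(r^2)$, where $|v|\le C$. By (7), $|b|\le C(\xi+r|v|)$, and so $\beta|b|\le C\xi$. Evaluate the expansion at $z_t$, multiply by $a_t^\top$, and average. Using (7), (8) and $|\frac1N\sum_ta_t|\le\beta$, we obtain $\rho|v^\top M|\le C\xi$.

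Thus $|v|\le C\xi/\epsilon$, and $|\Delta_i|\le Cr\xi/\epsilon$ on the ball. This is at most $\epsilon/4$ when the constant in the table is small.

*Class (E).* Since $\beta^\alpha=\rho^\nu$, Lemma 4 gives a ball $\mathcal B(z',c\rho)\subseteq\mathcal B(\bar z,r)$ on which $\Delta$ has oscillation $O(\rho^\nu)$.

Let $P$ be the Taylor polynomial of $\Delta-\Delta(z')$ at $z'$, of degree $\lfloor\nu\rfloor$. The remainder at distance $R$ is $O(R^\nu)$, so $|P|\le C\rho^\nu$ on the small ball. By Chebyshev's inequality,
$$|P|\le C(r/\rho)^{\lfloor\nu\rfloor}\rho^\nu\le Cr^\nu\quad\text{on }\mathcal B(z',5r).$$
It follows that
$$|\Delta(z)-\Delta(\bar z)|\le Cr^\nu\quad\text{on }\mathcal B(\bar z,4r). \tag{9}$$

Apply (9) to the first batch at $h=0$, where $\bar z=z^\circ$ and $\Delta(z^\circ)=0$. It shows that $|\Delta|\le Cr^\nu$ at every point that $\pi^\circ$ can visit.

Return to the current batch. Both models pass (3), so $|\frac1N\sum_t\sigma_t\Delta(z_t)|\le2\beta$ on the additional trials. A trial with $\sigma_t=-1$ contributes $O(r^\nu)$. By (9), a trial with $\sigma_t=1$ contributes $\Delta(\bar z)+O(r^\nu)$. Trials of the second kind form a fraction of at least $(1-\beta)/2\ge1/4$.

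Since $\beta\le r^\nu$, we get $|\Delta(\bar z)|\le Cr^\nu$. Together with (9) and $r^\nu\le c\epsilon$, this proves the claim. ∎

**Proof of Theorem 1.** We work on the event of Lemma 1.

*Safety.* The first $m$ steps of a trial stay in $\mathbb X$ by Assumption 2. The remaining steps form an $\epsilon/2$-run of a policy that is $\epsilon/2$-safe for $f^\star$. They therefore satisfy the constraints and end in $\mathbb X$. The same holds for the policies executed after termination.

*Termination.* Call the points $\bar z_h(f^\star,\pi)$ of all previously executed policies *marked*. By Proposition 1, $w_n\le\epsilon/2$ within distance $4r$ of every marked point.

Take $\pi\in\Pi_n^{\rm p}$, and suppose that each $\bar z_h(f^\star,\pi)$ is within $r$ of a marked point. Then $w_n\le\epsilon/2$ on $\mathcal B(\bar z_h(f^\star,\pi),3r)$, which contains $\mathcal T_h^{\epsilon/2}(f^\star,\pi)$. Lemma 3 with $e=0$ gives $|\bar z_h(g,\pi)-\bar z_h(f^\star,\pi)|\le r$ for all $g\in\mathcal F_n$. So $\pi$ does not solve (4).

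Each batch thus marks a point of $Q$ at distance more than $r$ from the points marked in earlier batches. Since $n^\star$ cubes of side at most $r$ cover $Q$, there are at most $n^\star$ batches.

*Objective 1.* At termination, $w_n\le\epsilon/2$ on $\mathcal B(\bar z_h(f^\star,\pi),2r)$ for all $\pi\in\Pi_n^{\rm p}$ and all $h$.

Let $\pi\in\Pi_c(\epsilon,r)$. Nominal trajectories vary continuously along its path. We can therefore choose policies $\pi^\circ=\pi^{(0)},\dots,\pi^{(I)}=\pi$ on the path, with $I\ge1$, whose consecutive true nominal trajectories differ by at most $r$.

Suppose that $\pi^{(i)}\in\Pi_n^{\rm p}$. Then
$$\mathcal T_h^\epsilon(f^\star,\pi^{(i+1)})\subseteq\mathcal B(\bar z_h(f^\star,\pi^{(i)}),2r),$$
and the width on this ball is at most $\epsilon/2$. By Lemma 3, every $\epsilon/2$-run of $\pi^{(i+1)}$ under a surviving model is an $\epsilon$-run under $f^\star$. Hence $\pi^{(i+1)}\in\Pi_n^{\rm p}$, and by induction $\pi\in\Pi_n^{\rm p}$.

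The final assertion follows by substituting $r=G(\tilde\eta+\epsilon)$ into the table. ∎

**Proof of Theorem 2.** Assumption 2 keeps the state in $\mathbb X$. With $N=\lceil C\beta^{-2}\log(2/\delta)\rceil$, the argument of Lemma 1 shows that $f^\star$ survives with probability at least $1-\delta$. In this proof, constants may also depend on $\rho_0$.

Let $g$ survive, and take $\Delta$, $\Lambda$ and the ball from Lemma 4. The spectral measure of the kernel is Gaussian, so its moments of order $2n$ are at most $C^nn!$. By the Cauchy–Schwarz inequality, the $n$-th derivatives of $\Delta$ are at most $C^n\sqrt{n!}$.

Expand $\Delta$ to degree $n\ge1$ at the center of the ball. On $Q$, the remainder and its gradient are at most $C^n/\sqrt{n!}$. Apply the Chebyshev and Markov inequalities to the Taylor polynomial with its constant term removed. This gives
$$\Lambda\le C^n\big(\Lambda^{1-\alpha}\beta^\alpha+1/\sqrt{n!}\big).$$
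By considering which term dominates, we obtain $\Lambda\le C_1^n(\beta+1/\sqrt{n!})$ for a constant $C_1\ge1$.

Choose the least $n$ with $C_1^n/\sqrt{n!}\le\epsilon/8$, and put $\beta=\epsilon C_1^{-n}/8$. Then $n=o(\log(1/\epsilon))$, so $\beta=\epsilon^{1+o(1)}$. Moreover, $\Lambda\le\epsilon/4$. Since $\Delta(z^\circ)=0$, we get $|\Delta|\le\epsilon/2$ on $Q$. The claim about policies follows from Lemma 3, which uses no regularity of the policy. ∎

## Appendix C Proof for reward maximization

**Proof of Theorem 3.** Let $\pi$ be a benchmark policy. The proofs of Theorems 1 and 2 show that $\pi$ is feasible in the maximization. They also show that its $0$-runs under any surviving model are $\epsilon$-runs under $f^\star$. Since $f^\star$ survives, $\hat\pi$ is safe, and
$$J^0(f^\star,\hat\pi)\ge\inf_gJ^0(g,\hat\pi)\ge\inf_gJ^0(g,\pi)\ge J^\epsilon(f^\star,\pi),$$
where the infima range over the surviving models. ∎

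## Appendix D Lower bounds on the noise floor

**Proof of Theorem 4.** Write $x=(p,q)$ and $u=(u',\tau)$, with $u'=(u_p,u_q)$. Set
$$f_0(x,u)=u',\qquad f_1=f_0+(0,\Delta),\qquad \mathcal F=\{f_0,f_1\},$$
where the scalar function $\Delta$ depends on the case. Let
$$\mathcal X=\mathbb X=\mathcal B(0,\tilde\eta+3\epsilon),\qquad \mathcal U=[-1,1]^3,\qquad \pi_{\rm f}=0,\qquad x^\circ=0 .$$
The reward is $\ell=1-|\tau-1/2|$, and $\Pi$ contains all policies allowed by Assumption 1. We take $c\le1/72$, so that $\epsilon\le\tilde\eta/72$.

In each case, $\Delta$ has two properties.

- **(a)** It has $\|\Delta\|_{\mathcal H}\le B$, is $1/2$-Lipschitz, and vanishes when $\tau=0$.
- **(b)** At some $x^\dagger\in\mathbb X$, we have $\Delta(x^\dagger,u)>6\epsilon$ whenever $|u'|\le3\epsilon$ and $|\tau-1/2|\le\tilde\eta/8$.

Property (a) gives Assumptions 1 and 2. It also gives Assumption 3, since $u'\mapsto f_1(x,u',\tau)$ is the identity plus a $1/2$-Lipschitz map. The policy $\pi^\circ$ is $(\epsilon,r)$-safe for both models.

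*Reduction to a coupling.* For $0\le\tau\le1/2$, the constant policies $(0,0,\tau)$ are $(\epsilon,r)$-safe for $f_0$. The last of them thus belongs to $\Pi_c(\epsilon,r)$, and it has $J^\epsilon=1-\epsilon$. Under $f_0$, either objective therefore requires an output containing a policy that is safe for $f_0$ and has $|\tau-1/2|\le\epsilon$ at $x^\dagger$.

Every such policy is unsafe for $f_1$. Safety for $f_0$ forces $|u'|\le3\epsilon$, while safety for $f_1$ forces $|u_q+\Delta|\le3\epsilon$. Together these contradict (b).

In each case below, we couple the two systems, using the same draws for the learner, so that their trajectories agree forever with probability at least $1-2\delta$. Under $f_0$, the output contains such a policy with probability at least $1-\delta$. Under $f_1$, this probability is at most $\delta$. Hence $1-\delta\le3\delta$, which contradicts $\delta<1/4$.

*Test functions.* Let $\Gamma(z)=\exp(-|z|_2^2/(2l^2))$, where $l$ is the length scale of the kernel. A polynomial times $\Gamma$ belongs to every Matérn space and to the squared exponential space (Steinwart et al., 2006). Its norm is bounded if its degree and coefficients are bounded. In each case, we first choose a constant $\gamma>0$ small enough for (a), and then $c$ small enough for (b).

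*Class (E), Matérn kernel.* Let $\chi$ be smooth, equal to one on $\mathcal B(0,1/8)$, and supported in $\mathcal B(0,1/4)$. Put
$$\Delta(z)=\gamma\tilde\eta^\nu\chi\big((z-z^\dagger)/\tilde\eta\big),\qquad z^\dagger=(0,0,0,0,\tfrac12).$$
By scaling, its $H^{\nu+d/2}$ norm is $O(\gamma)$, which gives (a). Property (b) holds at $x^\dagger=0$.

Start at $x(0)=(\tilde\eta,\tilde\eta)$, and let $\eta(k)=\pm(\tilde\eta,\tilde\eta)$ with independent fair signs. Under $f_0$, an input with $|u'|>3\epsilon$ causes a violation with conditional probability at least $1/2$. The probability that the learner ever uses such an input is therefore at most $2\delta$. If it never does, then $|p|\ge\tilde\eta-3\epsilon>\tilde\eta/4$ at all times. Hence $\Delta$ vanishes along the trajectory, and the two systems agree.

*Class (M).* Put
$$P(x)=p+9\epsilon-72\epsilon q^2/\tilde\eta^2,\qquad \Delta(z)=\gamma\tilde\eta^{1/2}\,\tau P(x)\Gamma(z).$$
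Since $\epsilon\le\tilde\eta^{3/2}/72$, all coefficients of $\tilde\eta^{1/2}P$ are at most one in absolute value. This gives (a). At $x^\dagger=(\tilde\eta,0)$ we have $P\ge\tilde\eta$, which gives (b).

The polynomial $P$ vanishes at $(-9\epsilon,0)$ and $(9\epsilon,\pm\tilde\eta/2)$. The triangle with these vertices has half-width at least $\tilde\eta/6$ for $|p|\le3\epsilon$, so it contains $\mathcal B(0,3\epsilon)$. Start at a vertex, and choose the disturbance as follows.

- If $|u'|\le3\epsilon$, draw a vertex with probabilities given by the barycentric coordinates of $u'$. Let $\eta$ be this vertex minus $u'$.
- Otherwise, let $\eta=\pm(\tilde\eta,\tilde\eta)$ with a fair sign.

This disturbance has conditional mean zero and norm at most $\tilde\eta$. As before, the probability that the second case ever occurs is at most $2\delta$. If it never does, the state stays on the vertices, where $\Delta=0$ for every input.

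*Class (R), and deterministic learners under (E).* Put $\Delta=\gamma\tilde\eta\,\tau\Gamma(z)$, with $\gamma$ small enough that also $|\Delta|\le\tilde\eta$. Properties (a) and (b) hold with $x^\dagger=0$.

Start at $x(0)=0$. Use $\eta=0$ under $f_0$ and $\eta=-(0,\Delta(z))$ under $f_1$. The trajectories then coincide. For a deterministic learner, this common trajectory is a fixed sequence, so both disturbances belong to (E).

*Without Assumption 3.* Replace $f_0$ by $(0,u_q)$, and put $\Delta=\gamma\tau p\,\Gamma(z)$. Property (a) holds. Property (b) holds at $x^\dagger=(\tilde\eta,0)$ for every $u'\in[-1,1]^2$, so the reduction still applies. With $x(0)=0$ and $\eta\equiv0$, we have $p\equiv0$, and the two systems agree. The zero disturbance belongs to all three classes. ∎
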